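# Fair Survival Selection Can Cost Exponential Time: Separating Mutation-Based NSGA-II from SPEA2 and NSGA-III on a Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract**

SPEA2 and NSGA-III share their population evenly among the non-dominated objective vectors, while NSGA-II and SMS-EMOA leave the shares mostly to chance. Recent runtime analyses count this fairness as an advantage. We show that it can also cost exponential time, and that no population size repairs this. We analyze the four algorithms with uniform parent selection, standard bit mutation, no crossover, and random tie-breaking on the known bi-objective plateau function *PL*, whose Pareto front has two points. For every population size $\mu\ge2$, SPEA2 and NSGA-III (with sufficiently many reference points) need $2^{\Omega(n)}$ evaluations with overwhelming probability. NSGA-II and SMS-EMOA with $\mu=\lceil n^{7/3}\rceil$ need $O(n^{19/3})$ evaluations in expectation. For NSGA-II with polynomially bounded $\mu\ge8$, we prove that the expected time is polynomial if and only if $\mu=\Omega(n^{7/3}/\log^{4/3}n)$.

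## 1 Introduction

A multi-objective evolutionary algorithm (MOEA) has to divide its effort among the trade-offs it has found. A natural principle, introduced by Laumanns et al. [16], is to divide it fairly. Friedrich, Horoba, and Neumann [11] examined this principle for simple algorithms with offspring counters. They showed that fairness in the objective space needs time $2^{\Omega(n^{1/4})}$ on the function *PL* of [10], although the same plateau is easy for the single-objective (1+1) EA [15]. They closed by asking for the advantages and disadvantages of the mechanisms inside NSGA-II [5] and SPEA2 [21].

Much has been learned since then. NSGA-II is efficient on the common bi-objective benchmarks if its population is four times as large as the Pareto front [19], but it distributes this population very unevenly [8]. SPEA2 gives all non-dominated objective vectors the same share, which yields better runtime guarantees [7]. The same holds for the balanced NSGA-II, which adds a fair tie-breaking rule [6]. NSGA-II also has proven weaknesses in approximation [1] and with many objectives [20]. The closest result we know in the opposite direction is a weakness of the density estimator of SPEA2 on OneTrapZeroTrap [3]. In the experiments reported there, it disappears once the population is large enough.

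In this paper, we show that fair survival selection has a drawback that persists for all population sizes. We consider NSGA-II, SPEA2, NSGA-III [4], and SMS-EMOA [2] on *PL*. Throughout, parents are chosen uniformly, the only variation is standard bit mutation, and ties are broken at random.

- An elitist algorithm that selects by objective vectors and grants each non-dominated vector a share $\sigma\ge(\ln n)^2/n$ of the population needs time $e^{\Omega(\sigma n)}$ (Theorem 1). This gives $2^{\Omega(n)}$ for SPEA2 and NSGA-III with $\mu\ge2$, the latter with sufficiently many reference points, and for the balanced NSGA-II with $\mu\ge8$.
- NSGA-II and SMS-EMOA with $n\le\mu\le2^n$ need expected time $O(\mu n^4)\cdot\exp(O(n^{7/4}\mu^{-3/4}))$ (Theorem 2).
- NSGA-II with $\mu\ge8$ needs expected time $\exp(\Omega(\min\{n,n^{7/4}\mu^{-3/4}\}))$. For SMS-EMOA we lose a factor $\sqrt{\ln n}$ in the exponent (Theorem 3).

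To our knowledge, this is the first exponential advantage of NSGA-II over SPEA2 and NSGA-III that holds for all their population sizes. The classic and the balanced NSGA-II differ only in the fair tie-breaking rule, so fairness is the cause. The results also show that the size of the Pareto front can be a poor guide to the population size. No three objective vectors of *PL* are mutually incomparable, yet NSGA-II needs about $n^{7/3}$ individuals.

The main difficulty is that the individuals on a plateau compete for survival and hence do not perform independent random walks. We handle this by a drift inequality that is valid for all objective functions and population sizes. It combines exponential potentials [12] with ideas from population genetics. Ordering the population at random is inspired by the lookdown construction [9], and our weights imitate the fixation probabilities used for noisy traveling waves [13]. That large populations avoid points with few neutral neighbors was observed in [18].

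Section 2 presents the algorithms and Section 3 the drift inequality. Section 4 treats fair selection. Sections 5 and 6 contain the upper and lower bounds for NSGA-II and SMS-EMOA. We end with some conclusions.

## 2 Algorithms

We maximize functions $f\colon\{0,1\}^n\to\mathbb R^2$. A point $x$ *dominates* $y$ if $f(x)\ge f(y)$ componentwise and $f(x)\ne f(y)$. The *Pareto front* consists of the objective vectors of the points that no point dominates. Populations are multisets. We assume that $n$ is sufficiently large, and all hidden constants are absolute.

Let $s_i:=1^i0^{n-i}$ and $SP:=\{s_1,\dots,s_n\}$, and let $|x|_0$ be the number of 0-bits of $x$. The function of [10] is

$$PL(x):=\begin{cases}(|x|_0,1)&x\notin SP,\\(n+1,0)&x\in SP\setminus\{1^n\},\\(n+2,0)&x=1^n.\end{cases}$$

Its Pareto optimal points are $0^n$ and $1^n$. We call $B:=\{s_1,\dots,s_{n-1}\}$ the *plateau* and put $S:=B\cup\{0^n\}$. Every population has at most two non-dominated objective vectors.

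**Algorithm 1** $(\mu+\lambda)$ MOEA

> let $P_0$ consist of $\mu$ independent uniformly random points
>
> **for** $t=0,1,2,\dots$ **do**
> 1. create $\lambda$ offspring independently, each by choosing a parent from $P_t$ uniformly and flipping each bit with probability $1/n$
> 2. let $R_t$ list $P_t$ and the offspring in uniformly random order
> 3. select $\mu$ members of $R_t$ as $P_{t+1}$, using only the present and earlier lists of objective vectors and random bits

The *optimization time* is the number of evaluations until $P_t$ covers the Pareto front. We write $K_t$ for the number of copies of $0^n$ in $P_t$, $T^*$ for the first $t$ with $1^n\in R_t$, and $\varepsilon:=\lambda/(\mu+\lambda)$. Conditioning on $P_t$ includes the history of the run.

Step 2 models random tie-breaking. It implies the following *symmetry*: given how many members with some objective vector survive, they form a uniformly random subset of the members with this vector.

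**Definition 1.** An algorithm is *elitist* if it has the following two properties.

- (E1) A dominated member of $R_t$ survives only if all non-dominated members and all members dominating it survive.
- (E2) Every non-dominated objective vector of $R_t$ occurs in $P_{t+1}$.

An elitist algorithm is *$\sigma$-fair* if a non-dominated vector that occurs $j$ times in $R_t$ occurs at least $\min\{j,\sigma\mu\}$ times in $P_{t+1}$. An elitist algorithm with $\lambda\le\mu$ is *neutral* if, whenever $R_t$ has at least $\mu$ non-dominated members, it keeps at most 8 *protected* ones and fills the remaining places with a uniformly random subset of the other non-dominated members.

We need these properties only on *PL*. We consider the following algorithms.

- SPEA2 as formulated in [7], with $\mu\ge2$ and $\lambda\ge1$.
- NSGA-III as formulated in [17], with $\lambda=\mu\ge2$, normalization threshold $\varepsilon_{\rm nad}\ge n+2$, and at least $6(n+2)$ divisions per objective.
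- The classic and the balanced NSGA-II as formulated in [6], with $\lambda=\mu\ge8$.
- SMS-EMOA with $\lambda=1$, $\mu\ge2$, and reference point $(-1,-1)$.

**Lemma 1.** *On PL, SPEA2, NSGA-III, and the balanced NSGA-II are $1/3$-fair. NSGA-II and SMS-EMOA are neutral.*

*Proof.* Non-dominated sorting gives (E1). So does the fitness of SPEA2, which is minimized: the raw fitness of an individual exceeds that of each of its dominators by at least 1, and the density term lies in $(0,1)$. It remains to consider the case of more than $\mu$ non-dominated members.

SPEA2 repeatedly removes a member whose sorted list of distances is lexicographically smallest. Such a member has a most frequent vector, so no vector is reduced below $\lfloor\mu/2\rfloor\ge\mu/3$ members (see also [7, Lemma 1]).

For NSGA-III we use [17, Lemma 3.3]. For two objectives with values in $\{0,\dots,f_{\max}\}$, $\varepsilon_{\rm nad}\ge f_{\max}$, and at least $2^{5/2}f_{\max}$ divisions, it states that different non-dominated vectors are associated with different reference points. NSGA-III always serves a reference point with the fewest selected members, so the same bound holds.

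In NSGA-II, a vector occurring $j$ times has between $\min\{j,2\}$ and 4 members with positive crowding distance, namely its first and last ones in the two sortings. These are protected, and the classic version chooses uniformly among the rest. The balanced version offers each vector half of the remaining places, rounded down. Hence it keeps at least $\min\{j,\lfloor\mu/2\rfloor-1\}$ members, and $\lfloor\mu/2\rfloor-1\ge\mu/3$.

In SMS-EMOA, a member has hypervolume contribution 0 exactly if its vector occurs more than once. Such members exist, a uniformly random one is removed, and the members with a unique vector are protected. $\square$

We next describe mutation along the path. Put $p:=1/(n-1)$ and $q_d:=(1-1/n)^np^{|d|}$ for $d\in\mathbb Z$. Mutation turns $s_i$ into $s_j$ with probability $q_{j-i}$. Let $\rho(\theta):=\sum_{d\in\mathbb Z}q_de^{\theta d}$ and $\rho:=\rho(0)=q_0n/(n-2)$. We have $1/4\le q_0\le\rho\le1/2$ and $q_1\ge1/(en)$. From $\rho(\theta)-\rho=2\sum_{d\ge1}q_d(\cosh(\theta d)-1)$ we obtain

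$$\rho(\theta)-\rho\ge\frac{\theta^2}{4n}\quad(\theta\ge0),\qquad\rho(\theta)-\rho\le\frac{\theta^2}{n}\quad(0\le\theta\le1).\tag{1}$$

For a function $g$ on $\{0,1\}^n$, we write $Qg(x)$ for the expected $g$-value of a mutant of $x$.

**Lemma 2.** *Consider a $\sigma$-fair or neutral algorithm on PL with $\mu\le2^n$ and an arbitrary initial population. For some $\tau=O(n^2/\varepsilon)$, with probability at least $1-e^{-n}$ the following holds for all $t\ge\tau$. We have $0^n\in P_t$. In the fair case, $K_t\ge\sigma\mu$. In the neutral case, $P_t\subseteq S$ unless $t>T^*$.*

*Proof.* Group the generations into blocks of length $\lceil1/\varepsilon\rceil$. Each block has at least $\mu$ offspring. Let $j$ be the least number of 1-bits of a member outside $SP$, with $j=n$ if there is none. By (E2), $j$ never increases. If $j>0$, some one-bit flip of some member decreases $j$, because $0^n\notin SP$ and $SP$ has only one point for each positive number of 1-bits. So a block decreases $j$ with probability at least $1-(1-q_1/\mu)^\mu\ge1/(4n)$. By Chernoff bounds, $O(n^2)$ blocks produce $0^n$ with probability at least $1-e^{-2n}$.

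From then on, let $X$ count the copies of $0^n$ in the fair case and the members in $S$ in the neutral case. As long as $X$ is below its target $\sigma\mu$ or $\mu$, no counted individual is lost, and afterwards $X$ stays at least at the target. In the neutral case this holds until $1^n$ appears. An offspring is an unchanged copy of a counted member with probability at least $X/(4\mu)$. By Chebyshev's inequality, 16 blocks double $X$ or reach the target with probability at least $1/2$. Since $n$ doublings suffice, $O(n)$ further blocks reach the target with probability at least $1-e^{-2n}$. $\square$

## 3 A Potential for Populations on Plateaus

The first lemma of this section holds for every objective function and every instance of Algorithm 1. Let $g\colon\{0,1\}^n\to[0,1]$ be a function such that all points with $g>0$ have the same objective vector. Let $h\ge0$ vanish wherever $g<1$.

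Order a population $P$ uniformly at random and mark each member $y$ independently with probability $g(y)$. We define $\Phi(P)$ as the expected $h$-value of the first marked member, taking the value 0 if there is none. Generating the order by independent uniform labels $u\in[0,1]$ gives

$$\Phi(P)=\sum_{x\in P}h(x)\int_0^1\prod_{y\in P\setminus\{x\}}(1-ug(y))\,du.$$

Informally, $g(y)$ is the relative chance of $y$ to take over the plateau, and $h$ measures progress.

**Lemma 3.** *Suppose that $Qh(x)\le ah(x)+b$ for all $x\in P_t$, where $a,b\ge0$. Put*

$$G:=\sum_{y\in P_t}g(y),\qquad G':=\sum_{y\in P_t}Qg(y),\qquad J:=\sum_{y\in P_t}g(y)(1-g(y)).$$

*Then there is a number $\omega\ge\varepsilon/\mu$ with $\omega G\le8\varepsilon$ such that*

$$E[\Phi(P_{t+1})\mid P_t]\le\Big(1+\omega\Big(aG-G'-\frac{aJ}{\mu+1}\Big)\Big)\Phi(P_t)+b\lambda.$$

*Proof.* Condition on $R_t$ and on the number $k$ of survivors with the objective vector that supports $g$. By symmetry, we may take them to be the first $k$ members with this vector in a fresh random order of $R_t$. The first marked survivor, if there is one, is then the first marked member of $R_t$. Hence $E[\Phi(P_{t+1})\mid R_t]\le\Phi(R_t)$, and it suffices to bound $E[\Phi(R_t)\mid P_t]$.

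Let $H:=\sum_{x\in P_t}h(x)$. If $H=0$, this expectation is at most $b\lambda$ and we take $\omega=\varepsilon/\mu$. Otherwise, fix $x^*\in P_t$ with $g(x^*)=1$. Put $\gamma:=G'/\mu\in(0,1]$ and

$$I(u):=\prod_{y\in P_t\setminus\{x^*\}}(1-ug(y)),\qquad W(u):=\frac{1-(1-u\gamma)^\lambda}{G'}.$$

Then $\Phi(P_t)=H\int_0^1I$. The offspring are independent, with expected $g$-value $\gamma$ and expected $h$-value at most $aH/\mu+b$. Adding the contributions of parents and offspring gives

$$\begin{aligned}E[\Phi(R_t)\mid P_t]&\le H\int_0^1I(u)\Big((1-u\gamma)^\lambda+\frac{a\lambda}{\mu}(1-u)(1-u\gamma)^{\lambda-1}\Big)du+b\lambda\\&=\Phi(P_t)+H\int_0^1I(u)\big(a(1-u)W'(u)-G'W(u)\big)du+b\lambda.\end{aligned}$$

We integrate by parts. The boundary terms vanish, so

$$\int_0^1(1-u)IW'\,du=\int_0^1IW\sum_{y\in P_t}\frac{(1-u)g(y)}{1-ug(y)}\,du\le\int_0^1IW\cdot(G-uJ)\,du.$$

Let $U$ have density proportional to $I$, and put $\omega:=E[W(U)]$. We have shown that the relative change of $\Phi$, apart from the term $b\lambda$, is at most $\omega(aG-G')-aJ\,E[UW(U)]$.

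Since $I(u)/(1-u)^{\mu-1}$ is non-decreasing, $U$ stochastically dominates the minimum $U_0$ of $\mu$ uniform labels. As $W$ is increasing, $E[UW(U)]\ge E[U]\,\omega\ge\omega/(\mu+1)$. This gives the asserted inequality.

Concavity yields $W(u)\ge(1-(1-u)^\lambda)/\mu$, so $\omega\ge E[1-(1-U_0)^\lambda]/\mu=\varepsilon/\mu$. Both $I(u)$ and $I(u)e^{(G-1)u}$ are non-increasing, so $E[U]\le\min\{1/2,1/(G-1)\}\le3/(2G)$. Finally, $W(u)\le\lambda u/\mu$ and $W(u)\le1/G'\le1/(q_0G)$. Therefore $\omega G\le\min\{3\lambda/(2\mu),4\}\le8\varepsilon$. $\square$

On *PL*, this reduces lower bounds to showing that $0^n$ usually has many copies.

**Lemma 4.** *Consider an elitist algorithm on PL. Let $5(\ln n)/n\le\theta\le1/2$ and $2\le w\le1/\theta$, where $w=1/\theta$ or $w^2\ge32\mu/n$. Assume $\mu\le N:=e^{\theta n/50}$ and put*

$$d_t:=\frac{\varepsilon}{n}\Big(48\theta^2-\frac{K_t}{4w\mu}\Big).$$

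*Let $\mathcal E$ be the event that $\sum_{i=s}^{t-1}d_i\le\theta n/10$ for all $0\le s<t\le\min\{N,T^*\}$. Then $1^n$ is among the first $N$ search points with probability at most $\Pr[\neg\mathcal E]+O(1/N)$.*

*Proof.* By Chernoff bounds, with probability at least $1-\mu e^{-0.08n}-n2^{-n}=1-O(1/N)$ all members of $P_0$ have fewer than $0.7n$ ones and one of them lies outside $SP$. We assume this.

For $t\le T^*$, the population $P_t$ then has a member outside $SP$ by (E2), and all such members have fewer than $0.7n$ ones. Indeed, an offspring outside $SP$ with at least $0.7n$ ones is dominated by all parents outside $SP$, while the parents in $SP$ are non-dominated. By (E1), it could only survive together with all $\mu$ parents.

Let $T'$ be the first $t$ for which $P_t$ has a member with at least $0.9n$ ones. By (E2), $T'\le T^*+1$. Define

$$g(s_i):=\begin{cases}\tanh(i/w)&1\le i\le n/2,\\1&n/2<i<n,\end{cases}\qquad h(s_i):=e^{\theta(i-0.7n)}\quad(0.7n\le i<n),$$

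and let both functions vanish elsewhere. We show that

$$E[\Phi(P_{t+1})\mid P_t]\le(1+d_t)\Phi(P_t)+2\lambda\qquad\text{for }t<T'.\tag{2}$$

For $i\ge0.7n$ we have $Qh(s_i)\le\rho(\theta)h(s_i)$. If $x$ has fewer than $0.7n$ ones, then $Qh(x)\le(1+(e^\theta-1)/n)^n\le2$. So Lemma 3 applies with $a=\rho(\theta)$ and $b=2$.

To bound $G'$, let $1\le i<0.9n$ and $d\ge1$, and put $v:=\tanh(i/w)$ and $z:=\tanh(d/w)$. The addition formula gives

$$2v-\tanh\frac{i+d}{w}-\tanh\frac{i-d}{w}=\frac{2v(1-v^2)z^2}{1-v^2z^2}\le2v(1-v)\Big(\cosh\frac{2d}{w}-1\Big).$$

Multiply by $q_d$, sum over $d$, and apply (1). With $\delta:=4/(nw^2)$ we obtain

$$\sum_{j\in\mathbb Z}q_{j-i}\tanh(j/w)\ge\rho v-\delta v(1-v).$$

The terms with $j\le0$ are non-positive, and those with $j\ge n$ sum to at most $n^{-5}$. For $1\le j<n$ we have $0\le g(s_j)-\tanh(j/w)\le2e^{-n/w}\le2n^{-5}$. Passing from $\tanh$ to $g$ therefore costs at most $3n^{-5}$. This is at most $\theta^2g(s_i)/n$, since $g(s_i)\ge3/(4w)\ge1/n$. Thus

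$$Qg(s_i)\ge(\rho-\theta^2/n)\,g(s_i)-\delta g(s_i)(1-g(s_i)).$$

Moreover, $Qg(0^n)\ge q_1g(s_1)\ge1/(4nw)$. Using (1) again,

$$\rho(\theta)G-G'-\frac{\rho(\theta)J}{\mu+1}\le\frac{2\theta^2}{n}G+\Big(\delta-\frac1{8\mu}\Big)J-\frac{K_t}{4nw}.$$

The middle term is non-positive if $w^2\ge32\mu/n$, and it is at most $4\theta^2G/n$ if $w=1/\theta$. The bounds on $\omega$ now give (2).

Let $D_0:=0$, $D_{t+1}:=\max\{0,D_t+d_t\}$, and $X_t:=e^{-D_t}\Phi(P_t)$. Then $X_0=0$, and (2) gives $E[X_{t+1}\mid P_t]\le X_t+2\lambda$ for $t<T'$. With $t_1:=\lfloor N/\lambda\rfloor$ we get $E[X_{\min\{T',t_1\}}]\le2N$.

Suppose that $1^n$ is among the first $N$ search points, so that $T^*\le t_1$. If $T^*<T'$, one of the first $N$ mutations has flipped more than $n/10$ specific bits. This has probability at most $Nn^{-n/10}=O(1/N)$. Otherwise, $P_{T'}$ contains some $s_i$ with $0.9n\le i<n$, and hence $\Phi(P_{T'})\ge e^{\theta n/5}/\mu$. On $\mathcal E$ we have $D_{T'}\le\theta n/10$, so $X_{T'}\ge N^4$. By Markov's inequality, this has probability at most $2/N^3$. $\square$

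## 4 Drawbacks of Fair Survival Selection

A fair algorithm keeps many copies of $0^n$. Their offspring enter the plateau at its beginning and displace the individuals that have advanced further. A larger population enlarges this inflow in the same proportion.

**Theorem 1.** *Let $\sigma\ge(\ln n)^2/n$. For all $\mu$ and $\lambda$, the optimization time of a $\sigma$-fair instance of Algorithm 1 on PL is $e^{\Omega(\sigma n)}$ with probability $1-e^{-\Omega(\sigma n)}$. In particular, SPEA2, NSGA-III, and the balanced NSGA-II, as specified in Section 2, need $2^{\Omega(n)}$ evaluations with probability $1-2^{-\Omega(n)}$.*

*Proof.* Let $\theta:=c\sigma$ for a small constant $c>0$, and let $w:=1/\theta$ and $N:=e^{\theta n/50}$. If $\mu>N$, the initialization alone takes more than $N$ evaluations.

Otherwise, by Lemma 2, with probability at least $1-e^{-n}$ we have $K_t\ge\sigma\mu$ for all $t\ge\tau$. For these $t$ and $c\le1/192$,

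$$d_t\le\frac{\varepsilon}{n}\Big(48\theta^2-\frac{\sigma\theta}{4}\Big)\le0.$$

The first $\tau$ generations contribute at most $48\tau\varepsilon\theta^2/n=O(\theta^2n)$ to any sum of the $d_t$. This is at most $\theta n/10$ if $c$ is small enough. So $\mathcal E$ holds, and Lemma 4 proves the first statement. The second follows from Lemma 1. $\square$

## 5 Advantages of Neutral Survival Selection

A neutral algorithm lets the share of $0^n$ become very small without ever losing this point. We show that this is enough to cross the plateau.

We first fix notation for this section and the next. Call $P_t$ *settled* if $0^n\in P_t\subseteq S$. From a settled population on, we pretend that an offspring $1^n$ is discarded like every other offspring outside $S$. This does not change the run up to $T^*$, and it keeps all later populations settled.

Let $V$ be the number of offspring in $S$. Let $R$ consist of them and $P_t$, and put $M:=\mu+V$ and $\alpha:=V/M\le1/2$. An offspring lies in $S$ with some probability $r\in[q_0,\rho]$, so

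$$\frac{\lambda}{8\mu}\le E[\alpha\mid P_t]\le1.\tag{3}$$

We write $\nu_P(F)$ for the average of a function $F$ over a population $P$, and $\nu:=\nu_{P_t}$. Given $V$, the offspring in $S$ are independent with a common distribution $\nu'$. It satisfies $\nu'(F)=\nu(QF)/r$ for every $F$ that vanishes outside $S$.

**Theorem 2.** *For $n\le\mu\le2^n$, the expected optimization time of a neutral instance of Algorithm 1 on PL is*

$$O(\mu n^4)\cdot\exp\big(O(n^{7/4}\mu^{-3/4})\big).$$

*In particular, it is $O(n^{19/3})$ for NSGA-II and SMS-EMOA with $\mu=\lceil n^{7/3}\rceil$.*

*Proof.* Apply Lemma 2 repeatedly. After $O(\mu n^2)$ expected evaluations, the run has finished or the population is settled. We restart the clock there and bound $T^*$.

Let $w\ge1$ and $1/n\le\theta=O(1)$ be parameters to be chosen later. For $0\le i<n$ put

$$h(s_i):=\sinh(\theta i),\qquad\psi(s_i):=e^{-(i+2)/w},\qquad g(s_i):=1-\psi(s_i),$$

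and let these functions vanish outside $S$. We use the potential

$$\Psi(P):=\nu_P(h)\,(1+\nu_P(\psi))\in[0,e^{\theta n}].$$

Protection can reduce the first factor by a fraction of order $\alpha/\mu$. For a population far from $0^n$, the second factor offsets most of this loss.

**Claim 2.1** *There is a constant $C_0$ such that, with $\kappa:=C_0\alpha/\mu$,*

$$E[\Psi(P_{t+1})\mid R]\ge\nu_R(h)\big(1-\kappa/w+(1-\kappa)\nu_R(\psi)\big).$$

*Proof of Claim 2.1.* Let $b$ and $b'$ be the fractions of $R$ and $P_{t+1}$ that lie in $B$. We may assume $b>0$. We also condition on the numbers of protected members inside and outside $B$, which preserves the symmetry.

Put $\psi_0:=\psi(0^n)$ and $\varphi(z):=z+\psi_0z(1-z)$. Let $\psi_B$ equal $\psi$ on $B$ and 0 elsewhere. Since $h(0^n)=0$, symmetry gives

$$\begin{aligned}E[\Psi(P_{t+1})]&=\frac{\nu_R(h)}{b}E[\varphi(b')]+E[\nu_{P_{t+1}}(h)\,\nu_{P_{t+1}}(\psi_B)],\\\Psi(R)&=\frac{\nu_R(h)}{b}\varphi(b)+\nu_R(h)\,\nu_R(\psi_B).\end{aligned}$$

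Selection removes $V$ of at least $M-8$ unprotected members. Let $\pi:=1-V/(M-9)\ge(\mu/M)(1-10\alpha/\mu)$. Each member survives with probability at least $\pi$, and each pair with probability at least $\pi^2$. So the second summand shrinks by a fraction of at most $20\alpha/\mu$, and $E[b']\ge b_1:=b(1-10\alpha/\mu)$.

The numbers of members removed inside and outside $B$ are hypergeometric and have the same variance. This variance is at most either mean, and hence at most $2\alpha M\min\{b,1-b\}$. Thus $\operatorname{Var}(b')\le8\alpha b(1-b)/\mu$.

The function $\varphi$ is increasing and concave on $[0,1]$, with $\varphi'(z)=1-\psi_0+2\psi_0(1-z)\le2/w+2(1-z)$. Since $0^n\in R$, we have $1-b\ge1/M\ge\alpha/\mu$, and so $1-b_1\le11(1-b)$. Therefore

$$E[\varphi(b')]\ge\varphi(b_1)-\operatorname{Var}(b')\ge\varphi(b)-\frac{\alpha b}{\mu}\Big(\frac{20}{w}+228(1-b)\Big).$$

The claim follows from $1-b\le\nu_R(\psi)/\psi_0\le e^2\nu_R(\psi)$. $\square$

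Let $\chi_t$ be the probability that a single offspring of $P_t$ equals $1^n$. Put

$$\delta:=\frac1{4nw^2},\qquad\Gamma:=\frac{\theta^2\nu(h)+\theta K_t/\mu}{4n}.$$

**Claim 2.2** *There is a constant $C$, independent of $\theta$ and $w$, such that $E[\Psi(P_{t+1})\mid P_t,V]-\Psi(P_t)$ is at least*

$$\alpha\Big(\nu(h)\Big(\delta\nu(\psi)-\frac C\mu\Big(\nu(\psi)+\frac1w\Big)\Big)+\frac\Gamma2-16e^{\theta n}\chi_t\Big).$$

*Proof of Claim 2.2.* We first examine mutation. We have $\sum_{j\in\mathbb Z}q_{j-i}\sinh(\theta j)=\rho(\theta)\sinh(\theta i)$. The terms with $j<0$ are negative, and those with $j\ge n$ sum to at most $e^{\theta n}q_{n-i}$. In addition, $Qh(0^n)\ge q_1\theta$. With (1) this yields

$$r\nu'(h)\ge\rho\nu(h)+\Gamma-e^{\theta n}\chi_t.\tag{4}$$

Similarly, $\sum_{j\in\mathbb Z}q_{j-i}(1-e^{-(j+2)/w})=\rho-\rho(1/w)\psi(s_i)$. Here the terms with $j<0$ sum to

$$q_0p^{i+1}\Big(\frac1{1-p}-\frac1{e^{1/w}-pe^{2/w}}\Big),$$

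which is non-negative because $p(e^{1/w}+1)\le1$. The terms with $j\ge n$ are positive. Hence $Qg\le\rho g-\delta\psi$ on $S$. Also $Q\psi\le\rho(1/w)\psi\le\psi$ on $S$. So

$$r\nu'(g)\le\rho\nu(g)-\delta\nu(\psi),\qquad\nu'(\psi)\le4\nu(\psi).\tag{5}$$

Let $\bar\psi:=(1-\alpha)\nu(\psi)+\alpha\nu'(\psi)$. We average Claim 2.1 over the $V$ independent offspring and drop the non-negative terms that pair an offspring with itself. This gives

$$E[\Psi(P_{t+1})\mid P_t,V]\ge(1-\alpha)\nu(h)A+\alpha\nu'(h)A',$$

where $A:=1-\kappa/w+(1-\kappa)\bar\psi$ and $A':=A-(1-\kappa)\nu'(\psi)/M\in[1/2,2]$. Put $\beta:=1-\alpha+\alpha\rho/r\in[1,2]$. By (4), (5), and $1\le1/r\le4$, the right-hand side is at least

$$\nu(h)\Big(\beta(1+\bar\psi)-\frac{C\alpha}{\mu}\Big(\nu(\psi)+\frac1w\Big)\Big)+\frac{\alpha\Gamma}2-8\alpha e^{\theta n}\chi_t\tag{6}$$

for a suitable constant $C$.

It remains to bound $\beta(1+\bar\psi)$. The difference $\rho-r$ is the population average of $\sum_{j<0}q_{j-i}+\sum_{j\ge n}q_{j-i}$. This expression is at most $p^{i+1}+2q_{n-i}$, and $p^{i+1}\le\psi(s_i)/4$. Hence $\beta-1\le4\alpha(\rho-r)\le\nu(\psi)+8\alpha\chi_t$. By (5), $1-\bar\psi\le\beta\nu(g)-\alpha\delta\nu(\psi)$. Therefore

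$$\begin{aligned}\beta(1+\bar\psi)&\ge\beta(2-\beta\nu(g))+\alpha\delta\nu(\psi)\\&=1+\nu(\psi)+(\beta-1)\big(2\nu(\psi)-(\beta-1)\nu(g)\big)+\alpha\delta\nu(\psi)\\&\ge1+\nu(\psi)-8\alpha\chi_t+\alpha\delta\nu(\psi).\end{aligned}$$

Inserting this into (6) and using $\nu(h)\le e^{\theta n}$ proves the claim. $\square$

We now choose

$$w:=\max\Big\{1,\sqrt{\frac{\mu}{4Cn}}\Big\},\qquad\theta:=\max\Big\{\frac1n,\sqrt{\frac{32Cn}{w\mu}}\Big\}.$$

Then $\theta=O(1)$ and $\theta n\le1+O(n^{7/4}\mu^{-3/4})$. If $w>1$, then $\delta=C/\mu$. If $w=1$, then $\nu(\psi)\le1/w$. In both cases,

$$\delta\nu(\psi)-\frac C\mu\Big(\nu(\psi)+\frac1w\Big)\ge-\frac{2C}{w\mu}\ge-\frac{\theta^2}{16n}.$$

Since $\nu(h)\ge\theta(1-K_t/\mu)$ and $\theta\ge1/n$, we have $\Gamma/2-\theta^2\nu(h)/(16n)\ge1/(16n^4)$. So Claim 2.2 and (3) give

$$E[\Psi(P_{t+1})-\Psi(P_t)\mid P_t]\ge\frac{\lambda}{128\mu n^4}-16e^{\theta n}\chi_t.$$

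On the event $t\le T^*$ we have $\chi_t\le\Pr[T^*=t\mid P_t]$, and thus $E[\sum_{t\le T^*}\chi_t]\le1$. Sum the drift over $t\le\min\{T^*,t_1\}$, use $0\le\Psi\le e^{\theta n}$, and let $t_1\to\infty$. We obtain $\lambda E[T^*+1]\le17\cdot128\,\mu n^4e^{\theta n}$. By (E2), the actual run covers the Pareto front after generation $T^*$. $\square$

## 6 Drawbacks of Small Populations

We finally show that the exponent in Theorem 2 is the true one for NSGA-II. It has the following informal explanation for $\mu\ge n$.

The individuals on the plateau form a cloud of width $w\approx\sqrt{\mu/n}$, whose position diffuses with variance about $1/n$ per generation. The few protected copies of $0^n$ sustain about $n$ copies, which send a constant number of offspring to the plateau per generation. Each of them replaces the cloud with probability about $1/(w\mu)$. Between two replacements the cloud moves a distance of about $\sqrt{w\mu/n}=(\mu/n)^{3/4}$. It has to cover $n^{7/4}\mu^{-3/4}$ such distances in a row.

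**Theorem 3.** *Consider NSGA-II or SMS-EMOA as specified in Section 2. Let $\ell:=1$ for NSGA-II and $\ell:=\ln n$ for SMS-EMOA, and let $L:=\min\{n,n^{7/4}\mu^{-3/4}\}/\sqrt\ell$. For a constant $c>0$, the optimization time on PL is at least $e^{cL}$ with probability $1-O(e^{-cL})$.*

*Proof.* If $\mu<16$, the algorithm is $1/16$-fair by (E2), and Theorem 1 applies. So let $\mu\ge16$ and $m:=\min\{n,\mu\}$.

**Claim 3.1** *There are a function $Z$ with values in $[1,2]$, a number $\eta=\Omega(\varepsilon/(n\ell))$, and a constant $C_1$ such that every settled $P_t$ satisfies*

$$E[Z(K_{t+1})\mid P_t]\le Z(K_t)-\eta\,(1-C_1\ell K_t/m).$$

*Proof of Claim 3.1.* Write $K:=K_t$. For NSGA-II, let $\xi:=1/m$ and $Z(K):=1+(1-\xi)^K$. Suppose that $R$ contains $K+Y$ copies of $0^n$. At least one of them is protected, and each other one survives with probability at least $\pi:=1-V/(M-8)$.

The expectation of a convex function of a hypergeometric variable is at most its expectation for the corresponding binomial variable [14, Theorem 4]. Hence

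$$E[(1-\xi)^{K_{t+1}}\mid R]\le(1-\xi)(1-\pi\xi)^{K+Y-1}.$$

Given $V$, the variable $Y$ is binomial with $V$ trials and success probability at least $q_0K/(\rho\mu)=(1-2/n)K/\mu$. Moreover, $1-\pi\ge\alpha$ and $\pi M/\mu\ge1-8/\mu$. Therefore

$$\begin{aligned}E[(1-\xi)^{K_{t+1}}\mid P_t,V]&\le\exp\big(-\xi(1-\pi)-\xi\pi(1-2/n)KM/\mu\big)\\&\le\exp\big(-\xi\alpha-\xi(1-10\xi)K\big)\\&\le(1-\xi\alpha/2)\,e^{-\xi K}+10\xi^2K\\&\le(1-\xi)^K-\xi\alpha/2+11\xi^2K.\end{aligned}$$

The last step uses $1-\xi K\le e^{-\xi K}\le(1-\xi)^K+\xi^2K/2$. By (3), the claim holds with $\eta=1/(16m)$.

For SMS-EMOA, let $k:=\lfloor m/2\rfloor$ and let $H_j$ denote the $j$-th harmonic number. Put $v_j:=(H_j/H_k-j/k)/k$ for $0\le j\le k$, and $v_j:=0$ for $j>k$. Then $0\le v_j\le1/k$ and $v_0=v_k=0$. We take $Z(K):=1+\sum_{j\ge K}v_j$.

Let $K\le k$. The number of copies of $0^n$ increases by one with probability at least

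$$u:=\frac{q_0K}{\mu}\cdot\frac{\mu-K}{\mu+1}\in\Big[\frac K{10\mu},\frac K\mu\Big].$$

It decreases by one only if the offspring lies in $B$ and a copy of $0^n$ is removed. This has probability at most $(\rho-q_0K/\mu)K/(\mu+1)\le u+K/(n\mu)$. So the expected change of $Z$ is at most

$$u(v_{K-1}-v_K)+\frac{Kv_{K-1}}{n\mu}\le-\frac1{10\mu kH_k}+\frac{2K}{\mu k^2}.$$

For $K>k$, the value of $Z$ does not change and the right-hand side is positive. The claim holds with $\eta=1/(10\mu kH_k)$. $\square$

For a small constant $c_0>0$, let

$$\theta:=\frac{c_0(m/\mu)^{3/4}}{\sqrt\ell}=\frac{c_0L}{n},\qquad w:=6\sqrt{\mu/m},\qquad N:=e^{\theta n/50}.$$

If $\mu>N$, there is nothing to prove. This includes the case $\theta n<5\ln n$, in which $\mu>n>N$. Otherwise the assumptions of Lemma 4 hold, and it remains to show $\Pr[\neg\mathcal E]=O(1/N)$.

For small $c_0$, the first $\tau$ generations contribute at most $O(\theta^2n)\le\theta n/20$ to any sum of the $d_t$. By Lemma 2, with probability at least $1-e^{-n}$ either $T^*<\tau$ or $P_\tau$ is settled. In the first case $\mathcal E$ holds, so we consider the second.

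Put $y_t:=(\eta/2)(1-2C_1\ell K_t/m)$. Since $1\le Z\le2$, Claim 3.1 gives $E[Z(K_{t+1})\mid P_t]\le Z(K_t)e^{-y_t}$. For each $s\ge\tau$, the process $Z(K_t)\exp(\sum_{i=s}^{t-1}y_i)$ is thus a non-negative supermartingale. By the maximal inequality, the sum ever exceeds $\theta n$ with probability at most $2e^{-\theta n}$. A union bound shows that with probability $1-O(1/N)$ this happens for no $s\le N$.

We have $\theta^2w\mu=6c_0^2m/\ell$. So for small $c_0$,

$$d_t=\frac{48\varepsilon\theta^2}{n}\Big(1-\frac{\ell K_t}{1152\,c_0^2m}\Big)\le\frac{96\varepsilon\theta^2}{n\eta}\,y_t.$$

The factor in front of $y_t$ is $O(\theta^2\ell)=O(c_0^2)$, and hence at most $1/20$. The generations from $\tau$ on therefore also contribute at most $\theta n/20$ to any sum in the definition of $\mathcal E$. Lemma 4 completes the proof. $\square$

**Corollary 1.** *Let $8\le\mu\le n^{O(1)}$. The expected optimization time of NSGA-II, as specified in Section 2, on PL is polynomial if and only if $\mu=\Omega(n^{7/3}/\log^{4/3}n)$. For SMS-EMOA this condition is sufficient, and $\mu=\Omega(n^{7/3}/\log^2n)$ is necessary.*

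*Proof.* The first condition is equivalent to $n^{7/4}\mu^{-3/4}=O(\log n)$, so it is sufficient by Theorem 2. By Theorem 3, the expected time is at least $e^{cL}-O(1)$. It can only be polynomial if $L=O(\log n)$, which gives the two necessary conditions. $\square$

## 7 Conclusions

We have shown that the drawback of fairness in the objective space found in [11] is present in the mutation-based SPEA2 and NSGA-III, whatever their population size. NSGA-II and SMS-EMOA avoid it on *PL* because they let the share of an objective vector shrink. This is the same behavior that slows NSGA-II down on the common benchmarks [8]. Together with [6, 7], our results show that fair tie-breaking is a trade-off: it gains polynomial factors on those benchmarks and loses an exponential factor on *PL*.

Our proofs do not cover tournament selection, crossover, or tie-breaking by age or by decision vectors. A factor of $\log^{2/3}n$ also remains open in the threshold for SMS-EMOA. Lemma 3 does not depend on the objective function, and it would be interesting to apply it to the plateaus of combinatorial optimization problems.
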